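# Shattered Class Manifolds Are Prototype Codes After Reweighted Whitening

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold capacity theory asks which binary groupings of classes a linear readout can separate. Prototype theory predicts multiclass accuracy from variability along class centroids. We connect the two for arbitrary class distributions with finite second moments. Suppose every grouping of $P$ classes has a linear readout whose mean response to each class has the correct sign and exceeds $\lambda$ within-class standard deviations. We prove that whitening, with suitable class weights, then produces a prototype code. The squared centroid overlaps and relative centroid-aligned variances of a class, summed over all centroids, are on average at most $2/(\sqrt{1+\lambda^2}-1)$. This bound is independent of $P$ and of the dimension, and is optimal up to an absolute constant. Under moment and density bounds that allow power-law tails, a bounded number of rivals per class then reproduces the $P$-way accuracy to any fixed precision. For Gaussian classes, accuracy bounded above $3/4$ on random groupings already forces such a code on a constant fraction of the classes, and $3/4$ is sharp. Conversely, a prototype code makes every grouping of a constant fraction of its classes separable, at a smaller constant $\lambda$.

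## 1 Introduction

A pretrained representation is useful when simple readouts can solve many tasks on it. A geometric theory should say what this flexibility requires of the representation.

Avidan, Lee and Sompolinsky [1] recently found a common geometry in 36 vision, audio and language models. The variability that causes classification errors lies along the centroid of the true class and the centroids of a few rivals. Their theory takes this geometry as input and predicts accuracy from it. It does not derive the geometry. They also leave open how their description relates to manifold capacity.

Capacity theory begins with Cover's count of the separable dichotomies of points [2]. Chung, Lee and Sompolinsky [3] computed the capacity of randomly oriented manifolds with the replica method, and noted the absence of a general counting theorem for manifolds. Later work covers correlated Gaussian ensembles [4] and group orbits [5], and expresses the capacity of measured data through optimization problems averaged over dichotomies (see [6]). In neuroscience, the number of decodable dichotomies serves as a measure of dimensionality [7, 8]. In the other direction, pairwise centroid geometry gives error estimates for few-shot learning [9, 10]. To our knowledge, no earlier result derives centroid geometry from separability for arbitrary class-dependent covariances.

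For points the connection is elementary. If all dichotomies are separable, the points are linearly independent, and a linear map makes them orthonormal. We prove the corresponding statement for manifolds. The paper makes four contributions.

**Shattering forces a prototype code:** If all dichotomies are separable at signal-to-noise ratio $\lambda$, reweighted whitening bounds the mean total interference between classes by a function of $\lambda$ alone (Theorem 4.1). Only finite second moments are assumed.

**Random dichotomies suffice on a subset:** If half of the dichotomies are separable in this sense, the conclusion holds for at least $\lfloor P/2\rfloor$ classes. For Gaussian classes, any fixed error rate below $1/4$ on random dichotomies gives a constant fraction (Theorem 4.3).

**Sparse competition follows:** With a bounded moment of some order $p>2$, all but boundedly many logits of a code are uniformly small. If the projections also have bounded densities, the remaining rivals determine the accuracy (Theorem 4.5).

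**The two descriptions agree up to constants:** The largest number of shattered classes and the largest number of classes carrying a code bound each other, with absolute constant losses in size and in radius (Corollary 5.2).

## 2 Setup and Notation

Class $k\in\{1,\dots,P\}$ is a distribution on $\mathbb R^N$ with centroid $c_k$, residual $\delta x=x-c_k$ and covariance $\Sigma_k$. We write $\mathbb E_k$ and $\Pr_k$ for its expectation and probability, and $\|w\|_k=(w^\top\Sigma_kw)^{1/2}$. Readouts are homogeneous; a bias can be included by appending a constant coordinate. Ties count as errors.

**Definition 2.1** (*centroid coordinates*): Suppose the centroids are nonzero, and let $\hat c_\mu=c_\mu/\|c_\mu\|$. Following [1], the normalized logits of an example of class $k$ are
$$t_\mu=\frac{\hat c_\mu\cdot x}{\|c_k\|}=g_\mu+R\sigma_\mu s_\mu .$$
Here $g_\mu=\hat c_k\cdot\hat c_\mu$, $\;R\sigma_\mu=\|\hat c_\mu\|_k/\|c_k\|$, and $s_\mu$ is standardized. The prototype classifier outputs $\arg\max_\mu t_\mu$. Its class-averaged accuracy is $\mathrm{Acc}$.

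**Definition 2.2** (*interference and codes*): Let $m_{k\mu}=\mathbb E_k(t_\mu-\delta_{k\mu})^2$. The interference of class $k$, and its mean, are
$$V_k=\sum_{\mu=1}^P m_{k\mu}=\sum_{\mu\ne k}g_\mu^2+R^2\sum_{\mu=1}^P\sigma_\mu^2,\qquad \bar V=\frac1P\sum_kV_k .$$
A set of classes *carries a $v$-code* if some linear map, killing none of their centroids, gives them $\bar V\le v$. Classes outside the set are discarded.

The sum defining $V_k$ has $P$ terms. A bound independent of $P$ therefore allows only a few of them to be large.

**Definition 2.3** (*shattering*): For $\lambda>0$, a dichotomy $y\in\{\pm1\}^P$ is *$\lambda$-separable* if some $w$ satisfies
$$y_k\,w\cdot c_k>\lambda\|w\|_k\quad\text{for all }k .$$
The classes are *$\lambda$-shattered* if every dichotomy is $\lambda$-separable.

For Gaussian classes, $\lambda$-separability means accuracy above $\Phi(\lambda)$ on every class, where $\Phi$ is the Gaussian CDF. For $D$-dimensional ellipsoids, sampled as affine images of the uniform sphere, separability of the whole manifolds is $\sqrt D$-separability.

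**Definition 2.4** (*reweighted whitening*): For class weights $d_k\ge0$, put $S(d)=\sum_kd_k\,\mathbb E_k[xx^\top]$. The associated whitening is $x\mapsto S(d)^{-1/2}x$. Inverses are taken on the range.

## 3 Isotropic Baseline

We first check that multiclass accuracy alone does not imply a code.

**Proposition 3.1** (*accurate but dense competition*). Let $2\le P\le N$, $c_k=\sqrt N e_k$ and $\delta x\sim\mathcal N(0,R^2I)$, with $R^2=N/(8\ln P)$. Then $\mathrm{Acc}\ge1-1/P$, yet after every linear map $\bar V\ge P/(8\ln P)-1$.

An explanation of bounded interference must therefore use more than the multiclass task. All proofs are in Appendix A.

## 4 From Shattering to Prototypes

Define
$$v(\lambda)=\frac{2}{\sqrt{1+\lambda^2}-1}\le\frac2\lambda+\frac4{\lambda^2}.$$

**Theorem 4.1** (*prototype code*). Suppose $P$ classes with finite second moments are $\lambda$-shattered. There are weights $d_k>0$ whose whitening has the following properties.

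(i) Every centroid $\mu$ satisfies $\sum_km_{k\mu}\le v(\lambda)$. In particular,
$$\frac1P\sum_k\Big(\sum_{\mu\neq k}g_\mu^2+R^2\sum_\mu\sigma_\mu^2\Big)\le v(\lambda).$$

(ii) There are gains $\gamma_\mu>0$ such that every class $k$ satisfies $\sum_\mu(\gamma_\mu/\gamma_k)^2m_{k\mu}\le v(\lambda)$. The rule $\arg\max_\mu\gamma_\mu t_\mu$ has error at most $2v(\lambda)$ on every class.

The difficulty is that the hypothesis fixes no common scale. The responses of one readout to different classes may differ by many orders of magnitude, in a pattern that changes with the dichotomy. Averaging the $2^P$ readouts does not control this.

The proof works instead with linear relations among the manifolds. If some weighting made every class hard to regress, the space of relations would be large along every class coordinate. A plank-type lemma then finds a relation that obstructs a dichotomy. So every weighting has at least one good class, and a fixed-point argument gives a weighting in which all classes are good.

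### 4.1 Random dichotomies

Capacity is usually measured on typical dichotomies, and decoding experiments allow errors. Both relaxations can be handled on a subset of the classes.

**Definition 4.2** (*dichotomy error and tail mass*): With $y$ uniform on $\{\pm1\}^P$, let
$$\mathrm{Err}=\mathbb E_y\inf_w\frac1P\sum_k\Pr\nolimits_k(y_k\,w\cdot x\le0),\qquad q(\lambda)=\inf_{k,w}\Pr\nolimits_k\big(w\cdot\delta x\ge\lambda\|w\|_k\big).$$
Let $H$ be the binary entropy in bits, with inverse $H^{-1}:[0,1]\to[0,\tfrac12]$.

**Theorem 4.3** (*counting bound*). Let $n$ be the largest number of classes that carry a $v(\lambda)$-code.

(i) At most $\sum_{i\le n}\binom Pi$ dichotomies are $\lambda$-separable. If at least half are, then $n\ge\lfloor P/2\rfloor$.

(ii) If $\mathrm{Err}<q(\lambda)/2$, then
$$n\ge P\cdot H^{-1}\big(1-H(\mathrm{Err}/q(\lambda))\big).$$

Gaussian classes have $q(\lambda)\ge\Phi(-\lambda)$, which tends to $1/2$ as $\lambda\to0$. Hence $\mathrm{Err}\le1/4-\delta$ gives a $C(\delta)$-code on at least $c(\delta)P$ classes, whatever the centroids and covariances.

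### 4.2 Sparsity and heavy tails

**Assumption 4.4** (*bounded moment*). There are $p>2$ and $\kappa\ge1$ such that $\mathbb E_k|w\cdot\delta x|^p\le\kappa\|w\|_k^p$ for all $k$ and $w$.

This assumption is preserved by linear maps. It admits elliptical Student laws whose projection densities decay as $|s|^{-\nu}$ with $\nu>3$. It also implies
$$q(h/4)\ge h^2/16,\qquad h=\kappa^{-1/(p-2)},\tag{1}$$
so Theorem 4.3(ii) applies to heavy-tailed classes when $\mathrm{Err}<h^2/32$.

Rank the rivals $\mu\ne k$ of each class by decreasing $m_{k\mu}=g_\mu^2+R^2\sigma_\mu^2$. For $1\le K<P$, let $Z_K$ be the largest $|t_\mu|$ among rivals of rank $K$ or later. Let $\mathrm{Acc}^{(K)}$ be the accuracy when each class competes only with its first $K$ rivals.

**Theorem 4.5** (*consequences of a code*). Suppose $\bar V\le v$.

(i) $\mathrm{Acc}\ge1-2v$. The Hebbian readout $w_y=\sum_\mu y_\mu\hat c_\mu$ has mean error at most $v$ on random dichotomies.

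(ii) Under Assumption 4.4,
$$\frac1P\sum_k\mathbb E_kZ_K\le\eta_K:=\kappa^{1/p}\sqrt{2v}\;K^{-(1/2-1/p)}.$$
If also every nondegenerate standardized projection has density at most $L$, where $L\ge1$, then
$$0\le\mathrm{Acc}^{(K)}-\mathrm{Acc}\le4L^{2/3}\eta_K^{2/5}.$$

(iii) Under Assumption 4.4, suppose class $k$ has error rate $\epsilon>0$ and $g_\mu\le1/2$ for all $\mu\ne k$. Then, with the true class included in the maximum,
$$\max_\mu R\sigma_\mu\ge\Big(\frac{\epsilon}{4^p\kappa V_k}\Big)^{1/(p-2)}.$$

None of these bounds involves $P$ or $N$. Parts (ii) and (iii) are versions of two observations in [1]: competition is sparse, and errors come with order-one variability along individual centroids. Together with Theorem 4.1, they follow from shattering and the stated regularity conditions.

## 5 From Prototypes to Shattering

The Hebbian readout handles typical dichotomies with some errors. After discarding classes, a code handles all dichotomies.

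**Theorem 5.1** (*converse*). Suppose $P$ classes carry a $v$-code, with $v>0$, and let $0<\tau<1$. Some set of at least $\lfloor(1-\tau)^3P/(1+v)\rfloor$ classes is $\lambda$-shattered for every $\lambda$ with
$$\lambda^2<\frac{\tau^3(1-\tau)}{v(1+v)}.$$

**Corollary 5.2** (*equivalence of the two dimensions*). Let $D_{\rm sh}(\lambda)$ be the largest number of $\lambda$-shattered classes. Let $D_{\rm pr}$ be the largest number of classes carrying a $5$-code. Then
$$D_{\rm sh}(1)\le D_{\rm pr}<48\big(D_{\rm sh}(1/22)+1\big).$$

Changing $\lambda$ is the same as scaling all residuals, so the factor $22$ is a change of class radius. The loss in the number of classes vanishes for accurate codes. Taking $\tau=v^{1/4}$ as $v\to0$ retains all but a vanishing fraction of them, up to rounding, and lets $\lambda\to\infty$.

## 6 Optimality and Arbitrary Point Clouds

**Proposition 6.1** (*sharpness*).

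(i) For every $\lambda$ there are arbitrarily large $\lambda$-shattered Gaussian families with $\bar V\ge v(\lambda)/36$ after every linear map.

(ii) For every even $P$ there is a family in which half of the dichotomies are $\lambda$-separable for all $\lambda$, but at most $(1+v)P/2$ classes carry a $v$-code.

(iii) For every $P$ there is a Gaussian family with $\mathrm{Err}\le1/4$ in which at most $1+v$ classes carry a $v$-code.

One can also ask for a guarantee on every example of every class, with no reference to moments. This costs a logarithm, and the resulting readouts need not be centroids.

**Theorem 6.2** (*point clouds*). Let $\mathcal M_1,\dots,\mathcal M_P\subset\mathbb R^N$ be nonempty and compact. Suppose a fraction $f>0$ of the dichotomies admit $w$ with $y_k\,w\cdot x>0$ for all $k$ and all $x\in\mathcal M_k$. Then some linear $T:\mathbb R^N\to\mathbb R^P$ satisfies
$$(Tx)_k>0,\qquad\sum_{\mu\ne k}(Tx)_\mu^2\le2\ln(5NP/f)\,(Tx)_k^2\qquad(x\in\mathcal M_k).$$
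Even for $f=1$, the factor cannot in general be replaced by any number below $\log_2N-1$.

## 7 Discussion

Shattering and prototype geometry describe the same property of a representation, up to whitening and the constant losses of Corollary 5.2. This suggests a reason why sparse competition recurs across architectures and training objectives. Under mild tail conditions, it is present in suitable coordinates in every representation that linearly supports arbitrary groupings of its classes.

The results have three main limits. First, they concern reweighted whitened coordinates, whereas [1] measures z-scored coordinates and ranks rivals by $\sigma_\mu$ alone. We have not tested the hypotheses or conclusions on trained networks. Second, full shattering requires $P\le N$, and Theorem 4.3 guarantees a code on at most about half of the classes. We do not know whether small dichotomy error gives a single code with bounded interference on almost all classes. Third, our assumptions allow heavy tails and dominance of the true centroid, but do not explain them.

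## A Theoretical Proofs

### A.1 Relations and leverage

**Lemma A.1** (*obstructions*). The classes fail to be $\lambda$-shattered if and only if there are $a_k\in\mathbb R$ and $\xi_k\in\mathbb R^N$, not all zero, with
$$\sum_k\big(a_kc_k+\Sigma_k^{1/2}\xi_k\big)=0,\qquad\|\xi_k\|\le\lambda|a_k|\ \text{ for all }k.\tag{2}$$

*Proof.* Given (2), some $a_k$ is nonzero. Choose $y$ with $y_ka_k=|a_k|$. If $w$ $\lambda$-separated $y$, its inner product with the sum would be at least $\sum_k|a_k|(y_kw\cdot c_k-\lambda\|w\|_k)>0$, which is impossible.

Conversely, suppose $y$ is not $\lambda$-separable. Then no linear functional is positive on all the ellipsoids $\{y_kc_k+\Sigma_k^{1/2}\xi:\|\xi\|\le\lambda\}$. Their convex hull is compact, so it contains $0$. This gives (2). $\square$

For weights $d$, define the *leverage* $\ell_k(d)=d_k\,c_k^\top S(d)^{-1}c_k$. If $d_k>0$, then $c_k$ lies in the range of $S(d)$.

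**Lemma A.2** (*leverage and interference*).

(a) If all weights are positive and all centroids are nonzero, then after whitening
$$\sum_k\ell_k\,m_{k\mu}=1-\ell_\mu\quad\text{for every }\mu.$$

(b) If a linear map $A$ gives mean interference $\bar V$, the weights $d_k=\|Ac_k\|^{-2}$ satisfy $\sum_k\ell_k(d)\ge P/(1+\bar V)$.

*Proof.* In any coordinates, $\mathbb E_kt_\mu^2=m_{k\mu}+\delta_{k\mu}$, because $\mathbb E_kt_k=1$.

(a) In whitened coordinates, $d_k\|c_k\|^2=\ell_k$, and $\sum_kd_k\mathbb E_k[xx^\top]$ is an orthogonal projection whose range contains $\hat c_\mu$. Hence
$$1=\sum_kd_k\mathbb E_k(\hat c_\mu\cdot x)^2=\sum_k\ell_k\mathbb E_kt_\mu^2=\ell_\mu+\sum_k\ell_km_{k\mu}.$$

(b) Let $w_\mu=A^\top Ac_\mu/\|Ac_\mu\|$. Then $\sqrt{d_\mu}\,w_\mu\cdot c_\mu=1$ and $w_\mu^\top S(d)w_\mu=1+\sum_km_{k\mu}$. Cauchy–Schwarz gives $\ell_\mu\ge(1+\sum_km_{k\mu})^{-1}$. Sum over $\mu$ and apply Jensen's inequality. $\square$

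### A.2 A plank lemma for cones

The next lemma is the main step. Choosing an extremal point and testing one constraint at a time is the method of Bang and Ball [11, 12]. The auxiliary function is in the spirit of Burkholder [13]. Plank theorems were applied to a different componentwise matrix inequality in [14].

**Lemma A.3** (*cone lemma*). Let $\mathcal K$ be a subspace of $\bigoplus_k(\mathbb R\oplus\mathbb R^N)$, with elements written $z=(a_k,\xi_k)_k$. Let $u_k$ be the orthogonal projection onto $\mathcal K$ of the unit vector of the coordinate $a_k$. Suppose
$$\|u_k\|^2>\frac2{1+\sqrt{1+\lambda^2}}\quad\text{for all }k.$$
Then $\mathcal K$ contains a nonzero vector with $\|\xi_k\|\le\lambda|a_k|$ for all $k$.

*Proof.* Put $\omega=\sqrt{1+\lambda^2}$ and $\beta=1/(1+\omega)$. Then $1+\beta\lambda^2=\omega$ and $(1-\beta)/\omega=\beta$. Define a seminorm
$$\psi(a,\xi)=\max\big\{\alpha a+\zeta\cdot\xi:\ \alpha^2+\|\zeta\|^2/\beta\le1,\ \ \alpha^2\le1/\omega\big\}.$$
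Every admissible pair has $\alpha^2+\|\zeta\|^2\le\beta+(1-\beta)\alpha^2\le2\beta$. Therefore
$$\psi(a,\xi)^2\le2\beta\,(a^2+\|\xi\|^2).\tag{3}$$
Without the second constraint, the maximum is $(a^2+\beta\|\xi\|^2)^{1/2}$, attained with $\alpha^2=a^2/(a^2+\beta\|\xi\|^2)$. When $\|\xi\|>\lambda|a|$, this value of $\alpha^2$ is at most $1/(1+\beta\lambda^2)=1/\omega$. Hence
$$\psi(a,\xi)^2=a^2+\beta\|\xi\|^2\quad\text{on the open set }\|\xi\|>\lambda|a|.\tag{4}$$

Let $z$ maximize $F(z)=\sum_j\psi(a_j,\xi_j)^2$ on the unit sphere of $\mathcal K$, with maximum $\Lambda$. By (3), $\Lambda\le2\beta$.

Suppose $\|\xi_k\|>\lambda|a_k|$ at $z$ for some $k$. The $a_k$-coordinate of $u_k$ equals $\|u_k\|^2$. Every term of $F$ is convex, and near $z$ the $k$th term is given by (4). So for small $t\neq0$,
$$F(z+tu_k)+F(z-tu_k)\ge2\Lambda+2t^2\|u_k\|^4.$$
By homogeneity and maximality,
$$F(z+tu_k)+F(z-tu_k)\le\Lambda\big(\|z+tu_k\|^2+\|z-tu_k\|^2\big)=2\Lambda+2\Lambda t^2\|u_k\|^2.$$
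Thus $\|u_k\|^2\le\Lambda\le2\beta$, contrary to the hypothesis. So $z$ is the required vector. $\square$

### A.3 Proof of Theorem 4.1

Write $v=v(\lambda)$ and $\ell_*=1/(1+v)$. Note that $1-\ell_*=2/(1+\sqrt{1+\lambda^2})$.

**Step 1: every nonzero weighting has a class with $\ell_k\ge\ell_*$.** Using only the classes in the support of $d$, define
$$J(a,\xi)=\sum_k\sqrt{d_k}\,\big(a_kc_k+\Sigma_k^{1/2}\xi_k\big).$$
Since $JJ^\top=S(d)$, the projection onto $\mathcal K=\ker J$ is $I-J^\top S(d)^{-1}J$. Hence $\|u_k\|^2=1-\ell_k$. If all these leverages were below $\ell_*$, Lemma A.3 would apply. Multiplying the $k$th block of its vector by $\sqrt{d_k}$, and padding with zeros, would give (2). This contradicts Lemma A.1.

**Step 2: one weighting works for all classes.** This step plays the role of Forster's rescaling of points [15]. We use the KKM lemma [16]: if closed subsets $F_1,\dots,F_P$ of the simplex $\{d\ge0:\sum_kd_k=1\}$ are such that every $d$ lies in some $F_k$ with $d_k>0$, then they have a common point.

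Shattering consists of finitely many strict inequalities. It therefore persists when each $\Sigma_k$ is replaced by $\Sigma_k+\epsilon I$ for a small $\epsilon>0$. The modified leverages $d_kc_k^\top(S(d)+\epsilon I)^{-1}c_k$ are continuous on the simplex. Let $F_k$ be the set where the $k$th of them is at least $\ell_*$. Step 1, applied to the modified classes, verifies the KKM hypothesis. At a common point all $d_k$ are positive. Removing $\epsilon I$ can only increase the leverages, so $\ell_k(d)\ge\ell_*$ for every $k$.

**Step 3: interference.** Lemma A.2(a) gives $\sum_km_{k\mu}\le(1-\ell_*)/\ell_*=v$. This proves (i).

The classes are also $\lambda'$-shattered for some $\lambda'>\lambda$. Running the argument with $\lambda'$ makes all column sums of the matrix $m$ strictly smaller than $v$. The series $r=\sum_{j\ge0}(m/v)^j\mathbf 1$ then converges. It has positive entries and satisfies $mr=v(r-\mathbf 1)\le vr$. Take $\gamma_\mu=\sqrt{r_\mu}$.

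On class $k$, the vector $t'=(\gamma_\mu t_\mu/\gamma_k)_\mu$ now has $\mathbb E_k\|t'-e_k\|^2\le v$. An error means $t'_\mu-(t'_k-1)\ge1$ for some $\mu\ne k$, and so $\|t'-e_k\|^2\ge1/2$. Markov's inequality completes (ii). $\square$

### A.4 Random dichotomies

Let $\mathcal H\subseteq\{+1,-1,*\}^P$. It *shatters* a set of coordinates if every sign pattern on that set is the restriction of a member of $\mathcal H$. Let $\mathrm{sh}(\mathcal H)$ be the number of shattered sets, and let
$$\mathrm{ag}(\mathcal H,y)=\max_{h\in\mathcal H}\#\{k:h_k=y_k\}.$$
For empty $\mathcal H$ these are $0$ and $-\infty$. The following induction adapts Pajor's form of the Sauer–Shelah lemma [17]. Related results for partial patterns appear in [18, 19].

**Lemma A.4** (*agreement with random signs*). For $\theta>0$,
$$\mathbb E_y\,e^{\theta\,\mathrm{ag}(\mathcal H,y)}\le\mathrm{sh}(\mathcal H)\Big(\frac{1+e^\theta}2\Big)^P.$$

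*Proof.* The case $P=0$ is immediate. Delete the last coordinate from $y$ and from $\mathcal H$ to obtain $y'$ and $\mathcal H'$. Let $\mathcal H_\pm\subseteq\mathcal H'$ come from the members ending in $\pm1$.

Clearly $\mathrm{sh}(\mathcal H')\le\mathrm{sh}(\mathcal H)$. A set shattered by either of $\mathcal H_\pm$ is shattered by $\mathcal H$. A set shattered by both remains shattered by $\mathcal H$ when coordinate $P$ is added. Hence $\mathrm{sh}(\mathcal H_+)+\mathrm{sh}(\mathcal H_-)\le\mathrm{sh}(\mathcal H)$.

We have $\mathrm{ag}(\mathcal H,y)\le\max\{\mathrm{ag}(\mathcal H',y'),\,1+\mathrm{ag}(\mathcal H_{y_P},y')\}$. Since $\mathcal H_{y_P}\subseteq\mathcal H'$, this gives
$$e^{\theta\,\mathrm{ag}(\mathcal H,y)}\le e^{\theta\,\mathrm{ag}(\mathcal H',y')}+(e^\theta-1)\,e^{\theta\,\mathrm{ag}(\mathcal H_{y_P},y')}.$$
Average over $y$, apply the induction hypothesis, and use the two bounds on $\mathrm{sh}$. The extra factor is $1+(e^\theta-1)/2=(1+e^\theta)/2$. $\square$

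*Proof of Theorem 4.3.* Assign to each $w$ the pattern with $h_k=\operatorname{sign}(w\cdot c_k)$ if $|w\cdot c_k|>\lambda\|w\|_k$, and $h_k=*$ otherwise. Let $\mathcal H$ be the set of these patterns. Its nonempty shattered sets are exactly the $\lambda$-shattered sets of classes. By Theorem 4.1 they have size at most $n$, so $\mathrm{sh}(\mathcal H)\le\sum_{i\le n}\binom Pi$.

(i) A dichotomy is $\lambda$-separable exactly when $\mathrm{ag}(\mathcal H,y)=P$. Letting $\theta\to\infty$ in Lemma A.4 bounds their number by $\mathrm{sh}(\mathcal H)$. If $n<\lfloor P/2\rfloor$, the binomial sum is below $2^{P-1}$.

(ii) Put $\epsilon=\mathrm{Err}/q(\lambda)<1/2$. A class with $h_k\ne y_k$ has $y_kw\cdot c_k\le\lambda\|w\|_k$, so its error is at least $q(\lambda)$. Thus $\mathbb E_y\,\mathrm{ag}(\mathcal H,y)\ge(1-\epsilon)P$. Jensen's inequality and Lemma A.4 give
$$\ln\mathrm{sh}(\mathcal H)\ge P\sup_{\theta>0}\Big[\theta(1-\epsilon)-\ln\frac{1+e^\theta}2\Big]=P\,(1-H(\epsilon))\ln2 .$$
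If $n>P/2$ there is nothing to prove. Otherwise $\mathrm{sh}(\mathcal H)\le2^{PH(n/P)}$, and the claim follows. $\square$

*Proof of (1).* The case $\|w\|_k=0$ is trivial. Otherwise let $s=w\cdot\delta x/\|w\|_k$. Hölder's inequality gives
$$1=\mathbb Es^2\le(\mathbb E|s|)^{(p-2)/(p-1)}\kappa^{1/(p-1)},$$
so $\mathbb E|s|\ge h$. Since $s$ is centered, $h/2\le\mathbb Es_+\le h/4+\Pr(s\ge h/4)^{1/2}$. $\square$

### A.5 Proof of Theorem 4.5

(i) An error on class $k$ forces $\|t-e_k\|^2\ge1/2$, which has probability at most $2V_k$. For the Hebbian readout,
$$\frac{y_k\,w_y\cdot x}{\|c_k\|}=1+y_k\;y\cdot(t-e_k).$$
The last term has second moment $V_k$ over $x$ and $y$. So the error probability is at most $V_k$. Average over $k$.

(ii) For $\mu\ne k$,
$$(\mathbb E_k|t_\mu|^p)^{1/p}\le|g_\mu|+\kappa^{1/p}R\sigma_\mu\le\kappa^{1/p}\sqrt{2m_{k\mu}}.$$
A rival of rank $K$ or later has $m_{k\mu}\le V_k/K$. Summing $p$th moments over these rivals gives
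$$\mathbb E_kZ_K^p\le\kappa\,2^{p/2}\,V_k\,(V_k/K)^{p/2-1}.$$
Take $p$th roots, average over $k$, and use concavity of the square root. This proves the first bound.

If an example beats its first $K$ rivals but not all rivals, then $-Z_K<t_k\le Z_K$. For $0<u\le1/2$, the density bound and Chebyshev's inequality give
$$\Pr\nolimits_k(|t_k|\le u)\le\min\Big\{\frac{2Lu}{R\sigma_k},\,4R^2\sigma_k^2\Big\}\le(4Lu)^{2/3}.$$
The probability is zero if $R\sigma_k=0$. Hence $\mathrm{Acc}^{(K)}-\mathrm{Acc}\le\eta_K/u+(4Lu)^{2/3}$. Choose $u=\eta_K^{3/5}$. If this exceeds $1/2$ or equals zero, the stated bound is trivial.

(iii) An error requires $R\sigma_\mu s_\mu-R\sigma_ks_k\ge1/2$ for some rival. So $|R\sigma_\mu s_\mu|\ge1/4$ for some $\mu$, possibly $\mu=k$. A union bound gives
$$\epsilon\le4^p\kappa\sum_\mu(R\sigma_\mu)^p\le4^p\kappa\,V_k\,\big(\max_\mu R\sigma_\mu\big)^{p-2}.\qquad\square$$

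### A.6 Proof of Theorem 5.1 and Corollary 5.2

We use the Bourgain–Tzafriri restricted invertibility theorem in the form of Spielman and Srivastava [20]. If $\Pi$ is an orthogonal projection of rank $r$ on $\mathbb R^P$, some set $\mathcal I$ of at least $\lfloor(1-\tau)^2r\rfloor$ coordinates satisfies
$$\|\Pi a\|^2\ge\tau^2\,\frac rP\,\|a\|^2\quad\text{for all }a\text{ supported on }\mathcal I.\tag{5}$$
For points, rescaling and restricted invertibility are also combined in [21].

Take $d$ from Lemma A.2(b), and write $S=S(d)$. Let $U$ have columns $\sqrt{d_k}\,S^{-1/2}c_k$, and put $G=U^\top U$. Then $0\preceq G\preceq I$ and $\operatorname{tr}G\ge P/(1+v)$. Let $\Pi$ project onto the eigenspaces of $G$ with eigenvalue at least $\theta=\tau/(\tau+v)$. Its rank $r$ obeys $\operatorname{tr}G\le r+\theta(P-r)$, so
$$\frac rP\ge\frac{1-\tau}{1+v}.$$

For $b$ in the range of $\Pi$, set $w=S^{-1/2}UG^{-1}b$. Then $\sqrt{d_k}\,w\cdot c_k=b_k$ and $w^\top Sw=b^\top G^{-1}b\le\|b\|^2/\theta$. Subtracting the contribution of the centroids gives
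$$\sum_kd_k\|w\|_k^2\le\frac v\tau\,\|b\|^2.\tag{6}$$

Choose $\mathcal I$ as in (5). It has the stated size. Suppose it is not $\lambda$-shattered. After rescaling each block, Lemma A.1 gives a nonzero $a$ supported on $\mathcal I$ with
$$\sum_{k\in\mathcal I}\sqrt{d_k}\,\big(a_kc_k+\Sigma_k^{1/2}\xi_k\big)=0,\qquad\|\xi_k\|\le\lambda|a_k|.$$
Pair this relation with the $w$ belonging to $b=\Pi a$. By Cauchy–Schwarz and (6),
$$\|b\|^2=a\cdot b\le\lambda\|a\|\sqrt{v/\tau}\,\|b\|.$$
Together with (5), this forces $\lambda^2\ge\tau^3r/(vP)\ge\tau^3(1-\tau)/(v(1+v))$. The theorem follows.

For the corollary, $v(1)<5$ gives the first inequality. The second is the theorem with $v=5$ and $\tau=1/2$, since $22^2>480$. $\square$

### A.7 Examples

*Proof of Proposition 3.1.* Each rival beats the true class with probability $\Phi(-2\sqrt{\ln P})\le P^{-2}$. For any weights, $S(d)\succeq R^2(\sum_kd_k)I$, so $\sum_k\ell_k\le N/R^2=8\ln P$. Apply Lemma A.2(b). $\square$

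*Proof of Proposition 6.1.* (i) For $\lambda\le1$, take $c_k=e_k$ and $\Sigma_k=e_ke_k^\top/(2\lambda^2)$. The readout $w=y$ shows that these classes are $\lambda$-shattered. After any linear map each residual remains parallel to its centroid, so $V_k\ge1/(2\lambda^2)\ge v(\lambda)/12$.

For $\lambda>1$ we use a form of Rump's skew sign matrix [22]. Let $M=\lfloor2\lambda\rfloor+1\le3\lambda$. In $\mathbb R^M$, with the convention $e_{M+1}=-e_1$, put
$$c_k=e_k-e_{k+1},\qquad\Sigma_k=\frac4{M^2}(e_k+e_{k+1})(e_k+e_{k+1})^\top.$$
A relation (2) would be a linear dependence among vectors $(1+\theta_k)e_k-(1-\theta_k)e_{k+1}$ with $|\theta_k|\le2\lambda/M<1$. Their determinant is $\prod_k(1+\theta_k)+\prod_k(1-\theta_k)>0$. So the classes are $\lambda$-shattered.

Let $Q$ have rows $e_{k+1}^\top$. Its eigenvalues are the $M$th roots of $-1$. For positive weights, put $\Delta=\operatorname{diag}(\sqrt{d_k})$ and
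$$C=\Delta(I-Q),\qquad B=\frac2M\,\Delta(I+Q)(I-Q)^{-1}\Delta^{-1}.$$
Then $S(d)=C^\top(I+B^\top B)C$, so $\sum_k\ell_k=\operatorname{tr}(I+B^\top B)^{-1}$. The matrix $B$ has an eigenvalue of modulus $\frac2M\cot\frac\pi{2M}\ge1$. Its top singular value is therefore at least $1$, and $\sum_k\ell_k\le M-\frac12$. Lemma A.2(b) gives
$$\bar V\ge\frac1{2M}\ge\frac1{6\lambda}\ge\frac{v(\lambda)}{36}.$$
Orthogonal direct sums of this family obey the same bound on mean leverage, so $P$ can be arbitrarily large.

(ii) Take $P=2N$ points in general position in $\mathbb R^N$, with zero covariances. By Cover's theorem [2], exactly half of the dichotomies are separable. Leverages sum to at most $N$ on any subset. By Lemma A.2(b), a $v$-code has at most $(1+v)N$ classes.

(iii) In $\mathbb R^{P+1}$, let class $k$ be $e_0+se_k$ with $s\sim\mathcal N(0,1)$. The readout $e_0+b\sum_{k:y_k=-1}e_k$ makes no errors on positive classes. Its error on negative classes tends to $1/2$ as $b\to\infty$. So $\mathrm{Err}\le1/4$. All centroids coincide, so any $n$ classes have $\bar V\ge n-1$ after every linear map. $\square$

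### A.8 Proof of Theorem 6.2

Let $\Gamma=2\ln(5NP/f)$. Consider the compact set of $P\times N$ matrices
$$(e_k+\xi)x^\top,\qquad 1\le k\le P,\quad x\in\mathcal M_k,\quad\xi\perp e_k,\quad\|\xi\|^2\le1/\Gamma.$$
If its convex hull omits $0$, some matrix $T$ has positive inner product with every member. Minimizing over $\xi$ gives the stated inequalities.

Otherwise, Carathéodory's theorem gives a convex combination $\sum_i\alpha_i(e_{k_i}+\xi_i)x_i^\top=0$ with at most $NP+1$ terms. For every dichotomy $y$,
$$\sum_i\alpha_i\,(y_{k_i}+\xi_i\cdot y)\,x_i=0.$$
If all $|\xi_i\cdot y|<1$, each nonzero coefficient has the sign $y_{k_i}$, and $y$ is not separable. Hoeffding's inequality therefore gives $f\le2(NP+1)e^{-\Gamma/2}<f$, a contradiction.

For the lower bound, let $N=2^P$ and index the coordinates by dichotomies. For $\epsilon>0$ put
$$\mathcal M_k=\Big\{y_ke_y+\epsilon\sum_zz_ke_z:\ y\in\{\pm1\}^P\Big\}.$$
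The readout $e_z$ separates the dichotomy $z$, so $f=1$. Suppose a factor $\Gamma'$ were achievable along a sequence $\epsilon\to0$. Normalize the corresponding maps and pass to a limit $T\ne0$. Then $\|Te_y\|^2\le(1+\Gamma')(Te_y)_k^2$ for all $y$ and $k$. Choose $y$ with $Te_y\ne0$ and sum over $k$. This gives $\Gamma'\ge P-1=\log_2N-1$. $\square$
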